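\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem*{remark}{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\eps{\varepsilon}
\newcommand\cB{\mathcal{B}}
\newcommand\cD{\mathcal{D}}
\newcommand\cE{\mathcal{E}}
\newcommand\cF{\mathcal{F}}
\newcommand\cK{\mathcal{K}}
\newcommand\cP{\mathcal{P}}
\newcommand\cQ{\mathcal{Q}}
\newcommand\cR{\mathcal{R}}
\newcommand\cS{\mathcal{S}}
\newcommand\cT{\mathcal{T}}
\newcommand\cY{\mathcal{Y}}
\newcommand\cZ{\mathcal{Z}}
\newcommand\Xf{\mathcal{X}_{\mathrm f}}
\DeclareMathOperator{\conv}{conv}
\allowdisplaybreaks

\begin{document}

\title{Horizon-Free Polytopic Reachability under Centered Convex Constraints, with Application to Optimal Path Parameterization}
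\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reachability-based solvers for optimal path parameterization (OPP) replace each backward reachable set by an inner polytope with few vertices. Every replacement discards feasible states, and the standard analysis compounds this loss over the $N$ stages. This paper shows that the loss need not grow with $N$. Consider a linear time-varying system with $d$ states whose compact convex stage and terminal constraints have asymmetry at most $\kappa$ about one feasible trajectory. We construct recursively feasible polytopes that contain the exact reachable sets, shrunk toward that trajectory by the factor $1-\eps$, and have $O_d\big((\kappa/\eps)^{(d-1)/2}\log^{(d+1)/2}(2\kappa/\eps)\big)$ vertices each. No stability, controllability, or smoothness is required. For fixed $d$ and $\kappa$, the bound is optimal up to the logarithmic factor, and for polytopic data the construction takes a number of arithmetic operations nearly linear in $N$. For continuous convex costs, we also obtain value functions of horizon-free size, with error measured against the total cost range. The convexified subproblems of jerk-limited OPP satisfy the assumption under rest boundary conditions, a fixed margin at rest, and no viscous friction. For them, $O(\eps^{-1/2}\log^{3/2}(1/\eps))$ vertices suffice for every path, grid, and number of joints. For convex objectives with compact sublevel sets, letting $\eps\to0$ yields Karush--Kuhn--Tucker accumulation points without local exactness of the polytopes, even when the constraints are curved.
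\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{B}{ackward} reachable sets allow a constrained planning problem to be solved one stage at a time \cite{bertsekas}. In optimal path parameterization (OPP), they support both reachability analysis (RA) \cite{pham,dio} and the reachability-augmented dual dynamic programming (RDDP) of Wang, Yan, Hu, and Li \cite{wang}. For second-order OPP these sets are intervals. For third-order OPP (OPP3) with convexified jerk limits they are planar convex sets, and solvers replace them by inner polygons.

Such a replacement should have three properties:
\begin{enumerate}
\item \textbf{Recursive feasibility}: each state of one polytope can be driven into the next polytope without violating a constraint.
\item \textbf{Accuracy}: each polytope covers almost all of the exact reachable set, so that it is useful for any objective.
\item \textbf{Bounded size}: the number of vertices does not grow when the path is extended or the grid is refined.
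\end{enumerate}
These properties appear to conflict. Each polytope is computed from the next one, so a relative loss $\delta$ per stage only guarantees a fraction $(1-\delta)^N$ after $N$ stages. This is the inner form of the \emph{wrapping effect} \cite{kuhn}. We prove that all three properties can be had together when the constraints have bounded asymmetry about a feasible trajectory. Up to a logarithm of the accuracy, a polytope in such a sequence needs no more vertices than the approximation of one convex set.

\begin{table*}[!t]
\centering
\caption{Vertices per stage for relative accuracy $\eps$ over $N$ stages, under Assumption \ref{as:center} with fixed $d$ and $\kappa$.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
Method & Vertices & Recursively feasible & Independent of $N$\\
\midrule
Stagewise reduction, standard error bound & $O\big((N/\eps)^{(d-1)/2}\big)$ & Yes & No\\
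Separate approximation of each exact set \cite{bronshtein} & $O\big(\eps^{-(d-1)/2}\big)$ & No & Yes\\
Binary cascade \cite{bentley,kuhn}, adapted in Lemma \ref{lem:glue} & $O\big(\eps^{-(d-1)/2}\log^{(d+1)/2}N\big)$ & Yes & No\\
\textbf{This paper} (Theorem \ref{thm:main}) & $O\big(\eps^{-(d-1)/2}\log^{(d+1)/2}(1/\eps)\big)$ & Yes & Yes\\
\midrule
Worst-case lower bound for every method & $\Omega\big(\eps^{-(d-1)/2}\big)$ & & \\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Related Works}

\subsubsection{Reachable sets in OPP}
Pham and Pham \cite{pham} propagate exact intervals, and Dio \emph{et al.} \cite{dio} propagate polygons with a prescribed number of vertices. RDDP \cite{wang} improves the choice of vertices by area-based rules and optimizes general objectives inside the polygons. It gives no a priori bound on the resulting loss. Its Karush--Kuhn--Tucker (KKT) convergence theorem assumes \emph{local exactness}, meaning that each polygon agrees with the one-step exact set in a fixed neighborhood of the current iterate. As noted in \cite{wang}, no polygon can do this near a curved boundary. Chen and Ding \cite{chen} recently gave a direct solver with a posteriori optimality certificates for the time objective. It produces one trajectory and does not represent reachable sets.

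\subsubsection{Reachable sets and value functions of linear systems}
K\"uhn \cite{kuhn} slows the wrapping effect by a cascade of zonotope reductions. Girard, Le Guernic, and Maler \cite{girard} avoid it for time-invariant systems without state constraints. With state constraints, constrained zonotopes give exact descriptions that grow with the horizon; see \cite{vinod}. For time-invariant systems, invariant polytopes can be obtained from contractivity or controllability \cite{darup,rungger}, or sought within a class of prescribed complexity \cite{athan,houska}. For value functions, relaxed dynamic programming \cite{lincoln} keeps the relative error independent of the horizon but does not bound the size of the representation. The approximation sets of \cite{halman} have a size bound that grows with the horizon. We know of no earlier horizon-free size bound for accurate and recursively feasible polytopes of constrained time-varying systems.

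\subsubsection{Approximation of convex sets}
One convex body can be approximated with $O(\eps^{-(d-1)/2})$ vertices \cite{bronshtein}. The merge-and-reduce method \cite{bentley,agarwal} maintains such an approximation for a growing point set at a cost polylogarithmic in the number of points. Chan \cite{chan} removed this dependence. Our sets instead evolve by arbitrary convex relations, which combine linear maps, Minkowski sums, and intersections.

\subsection{Key Ideas and Challenges}

The stagewise convex hull of a family of feasible trajectories is recursively feasible, and following these trajectories loses nothing. However, they may cluster and cease to cover the later reachable sets. New trajectories must then be started, and old ones must be retired to keep the size bounded. The difficulty is to retire trajectories indefinitely without paying a new loss each time.

We assign to an interval a number of \emph{persistent} directions, which neither decay nor can be changed cheaply by the control. A small family of trajectories, the \emph{backbone}, represents these directions over a long period. A newly started trajectory is matched with a backbone trajectory that agrees with it in the persistent directions. The remaining difference is removed in many small portions, each of which fits into the constraint slack. The new trajectory thus merges into the backbone, and all new trajectories can use the same slack. Subintervals with additional persistent directions are treated recursively. Since there are at most $d$ such directions, the recursion has at most $d+1$ levels.

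The binary gluing step is the merge-and-reduce idea of \cite{bentley,kuhn}. The bounded-depth decomposition is inspired by Simon's factorization forests for finite semigroups \cite{simon}, although that theorem is not used.

\subsection{Contributions and Comparison with Existing Methods}

Table \ref{tab:compare} compares the main bound with those that follow from earlier techniques.
\begin{enumerate}
\item \textbf{Horizon-free reachability.} Under the centering condition of Assumption \ref{as:center}, Theorem \ref{thm:main} gives a vertex bound that depends only on $d$, $\kappa$, and $\eps$. For polytopic data in fixed dimension, Theorem \ref{thm:algorithm} gives a construction nearly linear in $N$. Proposition \ref{prop:lower} shows that the exponent of $\eps$ is optimal, and that the bound fails if only the reachable sets are centered.
\item \textbf{Horizon-free value functions.} Under the same condition, Theorem \ref{thm:value} gives piecewise linear value functions of horizon-free size for continuous convex costs. They certify a feasible feedback policy, with error proportional to the total cost range.
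\item \textbf{A uniform vertex budget for OPP3.} With rest boundary conditions, a margin at rest, and no viscous friction, each convexified subproblem is centered about one half of its reference trajectory. Theorem \ref{thm:opp} bounds the loss relative to that subproblem, uniformly over paths, grids, and numbers of joints. For convex objectives with compact sublevel sets, it replaces local exactness by the requirement $\eps\to0$, which polygons can meet on curved boundaries.
\end{enumerate}

\section{Problem Formulation and Preliminaries}\label{sec:formulation}

\subsection{Constrained Linear Systems}

Consider the system
\begin{equation}\label{eq:system}
x_{k+1}=A_kx_k+B_ku_k,\quad (x_k,u_k)\in\cZ_k,\quad x_N\in\Xf,
\end{equation}
where $0\le k<N$, $x_k\in\R^d$, and the sets $\cZ_k$ and $\Xf$ are compact and convex. They may have empty interior. Convex OPP of order $d+1$ has this form \cite{wang}.

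The \emph{transition set} of stage $k$ is
\[
\cR_k=\{(x,A_kx+B_ku):(x,u)\in\cZ_k\}.
\]
If $(x,y)\in\cR_k$, we call $y$ a \emph{successor} of $x$. Intervals of stages consist of integers. A \emph{segment} on $[a,b]$ is a sequence $X=(X_a,\dots,X_b)$ with $(X_k,X_{k+1})\in\cR_k$ for $a\le k<b$. Let $\cF_a$ be the set of segments on $[a,N]$ that end in $\Xf$. The backward reachable set is $\cB_a=\{X_a:X\in\cF_a\}$.

\begin{definition}
Let $\kappa\ge1$. A convex set $\cS$ is \emph{$\kappa$-centered} about $c\in\cS$ if $c-(z-c)/\kappa\in\cS$ for every $z\in\cS$.
\end{definition}

\begin{assumption}\label{as:center}
System \eqref{eq:system} has a feasible trajectory, called the \emph{center}, such that each $\cZ_k$ and $\Xf$ is $\kappa$-centered about the corresponding point of that trajectory.
\end{assumption}

\begin{remark}
The assumption is unaffected by invertible linear changes of coordinates. For linear inequalities, it says that each slack at the center is at least $1/(1+\kappa)$ times its maximum over the stage set. Constraints symmetric about the origin have $\kappa=1$.
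\end{remark}

Until Section \ref{sec:opp}, we translate the center to the origin. Then each of the sets $\cS=\cR_k,\cF_k,\cB_k$ is compact and convex, contains $0$, and satisfies $-\cS\subset\kappa\cS$.

\subsection{Problem Statement}

\begin{definition}
A \emph{tube} is a sequence of polytopes $\cQ_0,\dots,\cQ_N$ such that $\cQ_N\subset\Xf$ and, for $k<N$, every point of $\cQ_k$ has a successor in $\cQ_{k+1}$. It is an \emph{$\eps$-tube} if $(1-\eps)\cB_k\subset\cQ_k$ for all $k$.
\end{definition}

Every tube satisfies $\cQ_k\subset\cB_k$. An $\eps$-tube contains $(1-\eps)X$ for every feasible trajectory $X$, whichever stage $X$ starts from.

\begin{problem}
Under Assumption \ref{as:center}, find an $\eps$-tube with as few vertices per stage as possible.
\end{problem}

\subsection{Approximation of One Set}

We use the following theorem of Bronshtein and Ivanov \cite{bronshtein}. For $0<\tau<1$, a compact convex subset of the unit ball of $\R^d$ contains a polytope with at most $C_d\tau^{-(d-1)/2}$ vertices that is within Hausdorff distance $\tau$ of it. Here and below, $C_d$ depends only on $d$ and may change between occurrences. All proofs are in the Appendix.

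\begin{lemma}\label{lem:static}
Let $\cS\subset\R^d$ be compact, convex, and $\kappa$-centered about $0$, and let $0<\tau<1$. There is a polytope $\cP$ with at most $C_d(\kappa/\tau)^{(d-1)/2}$ vertices such that $(1-\tau)\cS\subset\cP\subset\cS$. If $\cS$ is a polytope and $d$ is fixed, $\cP$ can be computed in a number of operations polynomial in $\kappa/\tau$ and the number of vertices of $\cS$.
\end{lemma}

\section{Horizon-Free Tubes}\label{sec:tubes}

\subsection{Construction Process}\label{subsec:process}

Fix $\delta\in(0,1/4]$ and set
\begin{equation}\label{eq:parameters}
\begin{gathered}
\lambda=\lceil\log_2(192\kappa^3/\delta)\rceil,\qquad \eta=2^{-\lambda},\\
\theta=\eta^{d+1},\qquad n=\eta^{-(d+2)}.
\end{gathered}
\end{equation}
Apply Lemma \ref{lem:static} to $\cB_k$ with $\tau=\delta/2$ and scale the result by $1-\delta/2$. This gives polytopes $\cK_k$ with
\begin{equation}\label{eq:seed}
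(1-\delta)\cB_k\subset\cK_k\subset(1-\delta/2)\cB_k.
\end{equation}
Each has at most $P_0=C_d(\kappa/\delta)^{(d-1)/2}$ vertices. These polytopes need not form a tube.

\subsubsection{Binary Gluing}

\begin{definition}
A \emph{chain of depth $h$} on $[a,b)$ is a sequence of polytopes $\cQ_a,\dots,\cQ_{b-1}$ with the following properties, where $\cQ_b:=\cB_b$. For $a\le k<b$, the polytope $\cQ_k$ has at most $hP_0$ vertices, contains $(1-\delta)^h\cB_k$, and each of its points has a successor in $\cQ_{k+1}$.
\end{definition}

A chain of depth $h$ also has every larger depth. The empty interval has a chain of depth $0$, and $\cK_a$ is a chain of depth $1$ on $[a,a+1)$.

\begin{lemma}\label{lem:glue}
If $I$ consecutive intervals have chains of depth $h$, then their union has a chain of depth $h+\lceil\log_2I\rceil$.
\end{lemma}

This lemma alone gives depth $O(\log N)$. We shall apply it only with values of $I$ that do not depend on $N$.

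\subsubsection{Persistent Directions}

Let $\gamma_k$ be the gauge of $\cR_k\cap(-\cR_k)$ for $k<N$, and let $\gamma_N$ be the gauge of $\Xf\cap(-\Xf)$. For a sequence $X$ on $[a,N]$, put
\[
\|X\|=\max\Big\{\max_{a\le k<N}\gamma_k(X_k,X_{k+1}),\ \gamma_N(X_N)\Big\}.
\]
This is a norm on the linear space $\cT_a$ of sequences for which it is finite. By Assumption \ref{as:center},
\begin{equation}\label{eq:norm}
\|X\|\le1\ \Longrightarrow\ X\in\cF_a\ \Longrightarrow\ \|X\|\le\kappa.
\end{equation}
Restriction to a later starting stage does not increase the norm. Neither does prefixing zeros to a sequence that starts at $0$. If two sequences are spliced at a common state, the result has norm at most the larger of their norms.

On $\cE_k=\{X_k:X\in\cT_k\}$, define the norm
\[
|x|_k=\min\{\|X\|:X\in\cT_k,\ X_k=x\}.
\]
A minimizer is called a \emph{minimal continuation} of $x$. For $a\le b$, define a second norm on $\cE_b$ by
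\begin{equation}\label{eq:pi}
\pi_{ab}(y)=\min_{W\in\cT_a,\ W_a=0}\big(|y-W_b|_b+\theta\|W\|\big).
\end{equation}
Thus $\pi_{ab}$ nearly ignores displacements that the control can produce during $[a,b]$. Taking $W=0$ shows that $\pi_{ab}(y)\le|y|_b$. If $a\le m\le b$ and $X,X'\in\cT_m$ agree at stage $m$, then taking $W=X-X'$, prefixed by zeros, gives
\begin{equation}\label{eq:agree}
\pi_{ab}(X_b-X'_b)\le\theta\|X-X'\|.
\end{equation}

Let $\cD_{ab}=\{X_b:X\in\cF_a\}$. For fixed $b$, these sets increase with $a$. For $r\ge1$, define
\begin{equation}\label{eq:width}
\sigma_r(a,b)=\max_{y^1,\dots,y^r\in\cD_{ab}}\ \min_{\|c\|_1=1}\pi_{ab}\Big(\sum_{j=1}^rc_jy^j\Big).
\end{equation}

\begin{definition}
For $r\ge1$, the interval $[a,b]$ is \emph{$r$-persistent} if $\sigma_r(a,b)\ge\eta^r$, and \emph{$r$-transient} if $\sigma_r(a,b)\le4\eta^r$. Every interval is declared $0$-persistent.
\end{definition}

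For each $r\ge1$, at least one of the two properties holds. Their overlap will allow approximate tests. Linear dependence gives $\sigma_{d+1}=0$, so every interval is $(d+1)$-transient and none is $(d+1)$-persistent.

\subsubsection{Epochs and Merging}

The next lemma divides an interval into a bounded number of parts, each of which will need only one backbone.

\begin{lemma}\label{lem:epoch}
Every nonempty interval $[a,b)$ can be divided into at most $\eta^{-d(d+2)}$ consecutive intervals $[a',b')$, called \emph{epochs}, with the following property. For $a'\le m<b'$, every point of $\cD_{mb}$ is within $\pi_{ab}$-distance $2\theta$ of $\cD_{a'b}$.
\end{lemma}

The main step is to steer one trajectory to another when they agree in the persistent directions.

\begin{lemma}\label{lem:merge}
Let $[a,b]$ be $r$-persistent, where $0\le r\le d$. Let $a\le m=m_0<\dots<m_n=l\le b$, with every $[m_{i-1},m_i]$ being $(r+1)$-transient. Suppose that $X,Y\in(1-\delta)\cF_m$ and
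\[
\pi_{ab}(Y_b-X_b)\le4\kappa\theta.
\]
Then there is a segment on $[m,l]$ that starts at $X_m$, ends in $Y_l+(\delta/4)\cB_l$, and has each transition in $(1-\delta/2)\cR_k$.
\end{lemma}

Within an epoch, merging joins any number of chains at a constant increase in depth.

\begin{lemma}\label{lem:backbone}
Let $[a,b]$ be $r$-persistent, where $0\le r\le d$, and let $[a',b')$ be one of its epochs. Let $a'=l_0<\dots<l_I=b'$. Suppose that each $[l_j,l_{j+1})$ has a chain of depth $h$. Suppose also that each $[l_j,l_{j+1}]$, except possibly the last, is divided into $n$ intervals that are $(r+1)$-transient, as in Lemma \ref{lem:merge}. Then $[a',b')$ has a chain of depth $h+3$.
\end{lemma}

\subsubsection{Algorithm}

The procedure $\textsc{Cover}(a,b,r)$ returns the empty chain if $a=b$. Otherwise it requires $[a,b]$ to be $r$-persistent and performs these steps.
\begin{enumerate}
\item Divide $[a,b)$ into epochs.
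\item Scan each epoch forward and divide it into \emph{blocks}. The block starting at $m$ is $[m,m^+)$, where $m^+>m$ is the first stage for which $[m,m^+]$ is found to be $(r+1)$-transient, or the end of the epoch if that comes first. Thus either $m^+=m+1$ or $[m,m^+-1]$ is $(r+1)$-persistent.
\item For each block, glue $\textsc{Cover}(m,m^+-1,r+1)$ to the chain of its last stage by Lemma \ref{lem:glue}.
\item Within each epoch, glue consecutive blocks into groups of $n$ by Lemma \ref{lem:glue}. The last group may be smaller.
\item Join the groups of each epoch by Lemma \ref{lem:backbone}.
\item Glue the epochs by Lemma \ref{lem:glue}.
\end{enumerate}

\subsection{Size and Complexity Guarantees}

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:center}, for every $N\ge1$ and $\eps\in(0,1/2]$, system \eqref{eq:system} has an $\eps$-tube with at most
\begin{equation}\label{eq:bound}
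P_d(\kappa,\eps):=C_d\Big(\frac{\kappa}{\eps}\Big)^{\frac{d-1}{2}}\Big(\log_2\frac{2\kappa}{\eps}\Big)^{\frac{d+1}{2}}
\end{equation}
vertices at each stage.
\end{theorem}

The construction is described using the exact sets, but they do not have to be computed.

\begin{theorem}\label{thm:algorithm}
In Theorem \ref{thm:main}, suppose that the center and $\kappa$ are given, and that each $\cR_k$ and $\Xf$ is a polytope given by at most $M$ linear inequalities. Then such a tube can be computed with
\[
N\cdot\big(M\kappa\eps^{-1}\log_2(2N)\big)^{O_d(1)}
\]
exact arithmetic operations and comparisons.
\end{theorem}

\subsection{Sharpness}

\begin{proposition}\label{prop:lower}
Let $\eps\in(0,1/2]$.
\begin{enumerate}
\item There is a system with $\kappa=1$ for which every $\eps$-tube has $\Omega_d(\eps^{-(d-1)/2})$ vertices at every stage.
\item There is a fixed compact convex set $\cB\subset\R^2$, with $0$ in its interior, that has the following property. For some system \eqref{eq:system} with $d=2$, the zero trajectory is feasible and $\cB_k=\cB$ for all $k$, yet every $\eps$-tube has more than $1/(16\eps)$ vertices at some stage.
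\end{enumerate}
\end{proposition}

In the second example, each reachable set alone can be approximated with $O(\eps^{-1/2})$ vertices. Theorem \ref{thm:main} therefore becomes false if the centering condition is moved from the stage constraints to the reachable sets.

\section{Horizon-Free Value Functions}\label{sec:value}

Let the stage costs $L_k$ on $\cZ_k$ and the terminal cost $\Phi$ on $\Xf$ be convex and continuous. After subtracting constants, assume that $0\le L_k\le w_k$ and $0\le\Phi\le w_N$. Write $\Omega_k=\sum_{j=k}^Nw_j$, and let $V_k^\star$ be the optimal cost-to-go on $\cB_k$.

\begin{theorem}\label{thm:value}
Under Assumption \ref{as:center}, for every $\eps\in(0,1/2]$ there are an $\eps$-tube $(\cQ_k)$ and convex functions $U_k:\cQ_k\to\R$ with these properties.
\begin{enumerate}
\item Each $U_k$ is the lower envelope of a polytope with at most $P_{d+1}(\max\{\kappa,2\},\eps)$ vertices.
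\item Consider the policy that minimizes $L_k+U_{k+1}$ over the feasible controls leading into $\cQ_{k+1}$. From every $x\in\cQ_k$, it reaches $\Xf$ with total cost at most $U_k(x)$. In particular, $V_k^\star\le U_k$ on $\cQ_k$.
\item The errors satisfy
\begin{align*}
U_k((1-\eps)x)&\le V_k^\star(x)+2\eps\Omega_k, && x\in\cB_k,\\
U_k(x)&\le V_k^\star(x)+3\eps\Omega_k, && x\in\tfrac12\cB_k.
\end{align*}
\end{enumerate}
\end{theorem}

When the costs discretize the integral of a bounded function over a fixed path, $\Omega_0$ stays bounded under grid refinement. Both the size and the error are then independent of the grid.

\section{Horizon-Free Tubes for OPP3}\label{sec:opp}

\subsection{Centering of the Convexified Problem}

For a path $q(s)$, the state of OPP3 is $(\frac12\dot s^2,\ddot s)$, so $d=2$. The discretized dynamics are linear. Squared speed, joint acceleration, and torque without viscous friction are affine in the stage variable $z=(x_k,u_k)$. Joint jerk is $\dot s$ times a linear function of $z$ \cite{debrouwere,wang}. We use the following model, written in the original, untranslated coordinates.

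\begin{assumption}\label{as:opp}
The dynamics are linear with $d=2$, and the initial set is a linear subspace. For some $\beta\in(0,1]$, each stage set and the terminal set are defined by finitely many constraints of the forms
\begin{subequations}
\begin{align}
&Gz=0,\label{eq:rowE}\\
&\|Gz+g\|\le1,\quad\text{where }\|g\|\le1-\beta,\label{eq:rowB}\\
&\xi(z)\ge0,\quad\sqrt{\xi(z)}\,\|Gz\|\le1.\label{eq:rowJ}
\end{align}
\end{subequations}
The linear maps $G$ and $\xi$, the vector $g$, and the norm may differ between constraints. The convexified stage and terminal sets defined below are bounded.
\end{assumption}

Rest conditions have the form \eqref{eq:rowE}. Velocity, acceleration, and torque limits have the form \eqref{eq:rowB}, where $\beta$ is the relative margin left when the robot stands still on the path. Symmetric kinematic limits allow $\beta=1$. Symmetric jerk limits have the form \eqref{eq:rowJ} with $\xi=\dot s^2$, imposed at the grid points where $\dot s$ is not fixed to zero. Euclidean norms are allowed, so the boundaries may be curved.

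Call a trajectory $z$ \emph{moving} if $\xi(z)>0$ in every constraint \eqref{eq:rowJ}. At a feasible moving reference $\bar z$, the usual convexification \cite{debrouwere,wang} replaces \eqref{eq:rowJ} by
\begin{equation}\label{eq:convexified}
\xi(z)\ge0,\qquad\sqrt{\xi(\bar z)}\,\|Gz\|\le\frac12\Big(3-\frac{\xi(z)}{\xi(\bar z)}\Big).
\end{equation}
Let $\cF(\bar z)$ be the resulting set of feasible trajectories. It contains $\bar z$. Its members are feasible in the original problem because $\xi^{-1/2}$ lies above its tangents.

\begin{lemma}\label{lem:opp}
Under Assumption \ref{as:opp}, the problem convexified at a feasible moving $\bar z$ satisfies Assumption \ref{as:center} with center $\bar z/2$ and $\kappa=5/\beta$. All its inequalities hold strictly at $\bar z/2$.
\end{lemma}

\subsection{Accuracy and KKT Convergence Guarantees}

\begin{theorem}\label{thm:opp}
Under Assumption \ref{as:opp}, the following statements hold.
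\begin{enumerate}
\item For every feasible moving $\bar z$ and $\eps\in(0,1/2]$, the convexified problem has an $\eps$-tube about $\bar z/2$ that contains the states of $\bar z$ and has at most
\[
C(\beta\eps)^{-1/2}\log_2^{3/2}\big(10/(\beta\eps)\big)
\]
vertices per stage, where $C$ is an absolute constant.
\item For a convex objective $J$, let $J_\cQ$ be its infimum over the trajectories of $\cF(\bar z)$ that stay in this tube. Then
\begin{equation}\label{eq:loss}
J_\cQ\le(1-\eps)J(z)+\eps J(\bar z/2),\quad z\in\cF(\bar z).
\end{equation}
If $J$ is the discretized traversal time, a positive combination of the terms $\xi^{-1/2}$, then $J_\cQ\le(1-\eps)^{-1/2}\inf_{\cF(\bar z)}J$.
\item Let $J$ be convex and finite on the open cone of moving trajectories, and infinite elsewhere. Let $z^{(0)}$ be feasible and moving, and assume that the set of feasible trajectories with $J\le J(z^{(0)})$ is compact. Let $\eps_i\in(0,1/2]$ tend to zero. At iteration $i$, form the tube for $\bar z=z^{(i)}$ and $\eps=\eps_i$, and choose $z^{(i+1)}\in\cF(z^{(i)})$ in it with
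\[
J(z^{(i+1)})\le\min\{J(z^{(i)}),\ J_\cQ+\eps_i\}.
\]
Then all iterates are feasible, and every accumulation point is a KKT point of the original non-convex problem. Subgradients are used for nonsmooth convex terms.
\end{enumerate}
\end{theorem}

\begin{remark}
The condition on $z^{(i+1)}$ is the one that the inner RDDP loop provides under the regularity assumptions of \cite{wang}. Compared with \cite[Theorem 3]{wang}, the third statement assumes neither local exactness nor a Slater condition at the limit. It is restricted to Assumption \ref{as:opp} and convex objectives. Its vertex budget grows as $\eps_i\to0$, but does not depend on $N$. The second statement compares with the optimum of the convexified problem, and does not assert global optimality for the non-convex one.
\end{remark}

\section{Conclusion}

For linear time-varying systems with centered convex constraints, recursive feasibility over any horizon costs only a polylogarithmic factor in the accuracy, relative to the worst-case size needed for one set. The same construction gives value functions of horizon-free size and a uniform vertex budget for convexified jerk-limited OPP.

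The results are theoretical. The constants have not been optimized, and the construction revisits stages, so it is not a single backward sweep. It remains open whether one sweep can attain \eqref{eq:bound}, and whether a horizon-free bound with a larger exponent holds when only the reachable sets are centered.

\appendices

\section{Proofs of Theorems and Propositions}

Two consequences of convexity are used throughout. First, the points that have a successor in a given convex set form a convex set, so it suffices to check recursive feasibility at generators of a convex hull. Second, $t\cR_k\subset\cR_k$ for $0\le t\le1$. Hence a chain on $[a,b)$, scaled by $t$, remains recursively feasible and leads into $t\cB_b$.

\begin{proof}[Proof of Lemma \ref{lem:static}]
Work in the span of $\cS$. By John's theorem, there is a Euclidean structure whose unit ball $\mathbb B$ satisfies $\mathbb B\subset\conv(\cS\cup-\cS)\subset\sqrt d\,\mathbb B$. Since $\conv(\cS\cup-\cS)\subset\kappa\cS$, we have $\mathbb B/\kappa\subset\cS\subset\sqrt d\,\mathbb B$. Take a Bronshtein--Ivanov polytope $\cP\subset\cS$ at Hausdorff distance at most $\tau/\kappa$. On unit vectors, the support functions satisfy
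\[
H_\cP\ge H_\cS-\tau/\kappa\ge(1-\tau)H_\cS,
\]
which proves the inclusion.

For a polytope, use the kernel algorithms of \cite{agarwal,chan}. In fixed dimension and polynomial time, they select $O(\rho^{-(d-1)/2})$ vertices that preserve every directional width up to the factor $1-\rho$. The hull $\cP$ of these vertices satisfies
\begin{align*}
H_\cP(v)&\ge H_\cS(v)-\rho\big(H_\cS(v)+H_\cS(-v)\big)\\
&\ge\big(1-(1+\kappa)\rho\big)H_\cS(v).
\end{align*}
Take $\rho=\tau/(1+\kappa)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:glue}]
Consider two nonempty intervals $[a,m)$ and $[m,b)$. For each vertex of $\cK_m$, choose a trajectory in $\cF_m$ that starts there. On $[m,b)$, take the stagewise convex hull of these trajectories and the given chain. This adds at most $P_0$ vertices per stage, and the new polytope at $m$ contains $(1-\delta)\cB_m$. On $[a,m)$, scale the given chain by $1-\delta$. The result is a chain of depth $h+1$ on $[a,b)$. For $I$ intervals, repeat this step along a balanced binary tree.
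\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:epoch}]
Put $a_0=a$. Let $a_{i+1}$ be the first $m\in(a_i,b)$ for which $\cD_{mb}$ contains a point $y^{i+1}$ at $\pi_{ab}$-distance greater than $\theta$ from $\cD_{a_ib}$. If there is no such $m$, end the last epoch at $b$. The stated property holds by construction.

Suppose that there are $I$ epochs, and put $y^0=0$. The sets $\cD_{a_ib}$ are nested, so $y^0,\dots,y^{I-1}$ are pairwise more than $\theta$ apart in $\pi_{ab}$, and hence in $|\cdot|_b$. By \eqref{eq:norm}, $|y^i|_b\le\kappa$. Comparing volumes in $\cE_b$ gives
\[
I\le(1+2\kappa/\theta)^d\le\eta^{-d(d+2)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:merge}]
Put $Z=Y-X$, so that $\|Z\|\le2\kappa$.

\emph{Step 1: one transient interval.} Fix $i$ and write $e=m_{i-1}$ and $f=m_i$. We construct $W^i\in\cT_e$ such that
\begin{equation}\label{eq:pulse}
W^i_e=0,\quad\|W^i\|\le\frac1\theta,\quad\big\|(Z-W^i)|_{[f,N]}\big\|\le\frac\delta4.
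\end{equation}

Choose $S^1,\dots,S^r\in\cF_a$ whose states at $b$ attain $\sigma_r(a,b)$; this list is empty if $r=0$. Put $S^0=Z/(2\kappa)$. Restrict all these sequences to $[e,N]$, so that they belong to $\cF_e$. Since $[e,f]$ is $(r+1)$-transient, there are coefficients with $\sum_{j=0}^r|c_j|=1$ and a sequence $W\in\cT_e$ with $W_e=0$ such that $V=\sum_{j=0}^rc_jS^j$ satisfies
\begin{equation}\label{eq:transient}
|V_f-W_f|_f+\theta\|W\|\le4\eta^{r+1}.
\end{equation}
Note that $\|V\|\le\kappa$.

Let $V'$ equal $V-W$ on $[e,f]$ and follow a minimal continuation afterwards. Then $V'_e=V_e$, $\|V'\|\le\kappa+\|W\|$, and $|V'_b|_b\le|V_f-W_f|_f$. By \eqref{eq:agree} and \eqref{eq:transient},
\[
\pi_{ab}(V_b)\le|V'_b|_b+\theta\|V-V'\|\le4\eta^{r+1}+2\kappa\theta.
\]
By hypothesis, $\pi_{ab}(S^0_b)\le2\theta$. Persistence of $[a,b]$ and $\theta\le\eta^{r+1}$ now give
\[
\eta^r\sum_{j=1}^r|c_j|\le\pi_{ab}(V_b-c_0S^0_b)\le8\kappa\eta^{r+1}.
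\]
Thus $\sum_{j\ge1}|c_j|\le8\kappa\eta\le1/2$, and so $|c_0|\ge1/2$.

Put $W'=(2\kappa/c_0)W$. By \eqref{eq:transient}, $\|W'\|\le16\kappa\eta/\theta\le1/\theta$. Moreover,
\[
Z_f-W'_f=\frac{2\kappa}{c_0}\Big(V_f-W_f-\sum_{j=1}^rc_jS^j_f\Big).
\]
By \eqref{eq:parameters}, it follows that
\[
|Z_f-W'_f|_f\le4\kappa(4\eta+8\kappa^2\eta)\le48\kappa^3\eta\le\delta/4.
\]
Let $W^i$ equal $W'$ on $[e,f]$. On $[f,N]$, let it equal $Z$ minus a minimal continuation of $Z_f-W'_f$. The two definitions agree at $f$, and the second part has norm at most $2\kappa+\delta/4\le1/\theta$. This proves \eqref{eq:pulse}.

\emph{Step 2: averaging.} Prefix each $W^i$ by zeros back to stage $m$, and put
\[
X'=X+\frac1n\sum_{i=1}^nW^i.
\]
Then $X'_m=X_m$. Consider a transition from $k$ to $k+1$ with $m_{i-1}\le k<m_i$. On this transition, $W^j$ vanishes for $j>i$. For $j<i$, it differs from $Z$ by at most $\delta/4$ in the gauge $\gamma_k$. The transition of $X'$ is therefore that of
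\[
\Big(1-\frac{i-1}{n}\Big)X+\frac{i-1}{n}Y,
\]
which lies in $(1-\delta)\cR_k$, plus an error of gauge at most
\[
\frac\delta4+\frac1{n\theta}=\frac\delta4+\eta\le\frac\delta2.
\]
Hence it lies in $(1-\delta/2)\cR_k$. Finally, $|W^i_l-Z_l|_l\le\delta/4$ for every $i$. Thus $|X'_l-Y_l|_l\le\delta/4$, and $X'_l\in Y_l+(\delta/4)\cB_l$ by \eqref{eq:norm}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:backbone}]
For each vertex of $\cK_{a'}$, choose any trajectory in $\cF_{a'}$ that starts there. Their convex hull $\cY$ is the backbone. Write $\cY_k=\{Y_k:Y\in\cY\}$.

Consider an interval $[m,l]=[l_j,l_{j+1}]$ other than the last, and a vertex $x$ of $(1-\delta)^2\cK_m$. Choose $X\in(1-\delta)^2\cF_m$ with $X_m=x$. By the epoch property, there is $X^\circ\in(1-\delta)^2\cF_{a'}$ with $\pi_{ab}(X_b-X^\circ_b)\le2\theta$. By \eqref{eq:seed}, $X^\circ_{a'}\in(1-\delta)\cK_{a'}$. Hence some $Y\in(1-\delta)\cY$ agrees with $X^\circ$ at $a'$, and \eqref{eq:agree} gives
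\[
\pi_{ab}(Y_b-X_b)\le2\kappa\theta+2\theta\le4\kappa\theta.
\]
Since $(1-\delta)^2\cK_l\supset(1-\delta)^3\cB_l\supset\cB_l/4$, Lemma \ref{lem:merge} provides a segment from $x$ to the polytope
\begin{equation}\label{eq:target}
(1-\delta)\cY_l+\delta(1-\delta)^2\cK_l.
\end{equation}
On the last interval, continue each vertex of $(1-\delta)^2\cK_{l_{I-1}}$ by any segment that ends in $\cB_{b'}$.

For $l_j\le k<l_{j+1}$, let $\cQ_k$ be the convex hull of:
\begin{itemize}
\item the backbone section $\cY_k$;
\item the states at $k$ of the segments started at $l_j$;
\item the polytope at $k$ of the given chain, scaled by $(1-\delta)^3$.
\end{itemize}
It has at most $(h+2)P_0$ vertices and contains $(1-\delta)^{h+3}\cB_k$.

Inside each interval, all three types of generators have successors of the same type. At an interior breakpoint $l$, the polytope $\cQ_l$ contains $\cY_l$ and $(1-\delta)^2\cK_l$. It therefore contains both \eqref{eq:target} and $(1-\delta)^3\cB_l$, and so receives all three types. At $b'$, all three end in $\cB_{b'}$. This is a chain of depth $h+3$.
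\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $h_{d+1}=0$ and
\[
h_r=h_{r+1}+5+(d+1)(d+2)\lambda,\qquad0\le r\le d.
\]
We show by downward induction that $\textsc{Cover}(a,b,r)$ returns a chain of depth $h_r$. For $r=d+1$ it is called only with $a=b$, since no interval is $(d+1)$-persistent. For $r\le d$, Step 3 gives each block a chain of depth $h_{r+1}+2$. Step 4 adds at most $\log_2n=(d+2)\lambda$. Every block of an epoch except possibly the last is $(r+1)$-transient, so Lemma \ref{lem:backbone} applies and Step 5 adds $3$. By Lemma \ref{lem:epoch}, Step 6 adds at most $d(d+2)\lambda$. This completes the induction.

Scale $\textsc{Cover}(0,N,0)$ by $1-\delta$ and append $\cQ_N=\cK_N$. The resulting tube has at most $h_0P_0$ vertices per stage and contains $(1-\delta)^{h_0+1}\cB_k$ at stage $k$. Also, $h_0+1\le C_d\lambda$.

Let $\Lambda=\log_2(2\kappa/\eps)\ge2$ and choose $\delta=c\eps/\Lambda$ with $0<c\le1$. Then $\lambda\le4\Lambda+\log_2(48/c)$, so
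\[
(h_0+1)\delta\le C_d\,c\,\big(4+\log_2(48/c)\big)\,\eps.
\]
For a sufficiently small $c$ depending only on $d$, this is at most $\eps$. The tube is then an $\eps$-tube, and $h_0P_0\le C_d\Lambda(\kappa\Lambda/\eps)^{(d-1)/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:algorithm}]
Call a quantity \emph{small} if it is at most $(M\kappa\eps^{-1}\log_2(2N))^{O_d(1)}$. In fixed dimension, hulls, intersections, projections, sums, and linear programs on polytopes with small descriptions have small cost. Put $\zeta=\theta/(16\kappa)$ and $H=\lceil\log_2(2N)\rceil$.

\emph{Step 1: compressed transitions.} Let $\cR_{ab}\subset\R^{2d}$ be the set of endpoint pairs of segments on $[a,b]$. It is $\kappa$-centered. The relation $\cR_{ab}$ is the composition of $\cR_{am}$ and $\cR_{mb}$. If inner approximations of these two relations contain their $t$-multiples, then their composition contains $t\cR_{ab}$. For $t\ge1/2$, this composition is $2\kappa$-centered.

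Build a balanced binary tree over the transitions. At each internal node, compose the polytopes of its children and reduce the result by Lemma \ref{lem:static} with $\tau=\zeta/(3H)$. Every interval is a concatenation of at most $2H$ nodes. Composing these, with a reduction after each composition, yields at small cost a polytope
\[
(1-\zeta)\cR_{ab}\subset\widetilde\cR_{ab}\subset\cR_{ab}.
\]
Any pair in $\widetilde\cR_{ab}$ can be expanded to a segment by reversing the compositions. Each intermediate state is found by one linear program in $\R^d$, so the cost is small per stage. Build the same structure for the symmetric system with sets $\cR_k\cap(-\cR_k)$ and $\Xf\cap(-\Xf)$.

\emph{Step 2: tests.} Sections and projections now give inner approximations, within the factor $1-\zeta$, of $\cB_k$ and $\cD_{ab}$. Reducing the approximation of $\cB_k$ with $\tau=\delta/4$ and scaling it by $1-\delta/2$ gives a polytope $\cK_k$ satisfying \eqref{eq:seed}.

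The unit ball of $\pi_{ab}$ is the convex hull of
\[
\{y:|y|_b\le1\}\quad\text{and}\quad\theta^{-1}\{W_b:W_a=0,\ \|W\|\le1\}.
\]
Both sets are obtained in the same way from the symmetric system. We therefore have a polyhedral gauge between $\pi_{ab}$ and $\pi_{ab}/(1-\zeta)$.

All points of $\cD_{mb}$ have $\pi_{ab}$-norm at most $\kappa$. The largest distance from $\cD_{mb}$ to $\cD_{a'b}$ can thus be computed with error at most $6\zeta\kappa<\theta/2$, by one linear program per vertex. Start a new epoch when the computed distance exceeds $3\theta/2$. The true distance is then greater than $\theta$, and otherwise it is at most $2\theta$. These are the only facts needed for Lemma \ref{lem:epoch}.

To evaluate \eqref{eq:width}, triangulate the approximation of $\cD_{ab}$ and take a barycentric grid that is a $\theta/8$-net in $\pi_{ab}$. This net has small size. Enumerate its $r$-tuples and solve $2^r$ linear programs for each. Moving every $y^j$ by at most $\nu$ changes the inner minimum in \eqref{eq:width} by at most $\nu$. The total error is thus at most $3\zeta\kappa+\theta/8<\theta/2$. For $1\le r\le d+1$, a computed value of at least $2\eta^r$ certifies persistence, and a smaller value certifies transience. There are $O_d(N)$ tests in all, since each recursion level scans disjoint intervals.

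\emph{Step 3: segments.} Before any later scaling, each segment in Lemmas \ref{lem:glue} and \ref{lem:backbone} leads from a known point $x$ at a stage $m$ to a target at a stage $l$. The target is either \eqref{eq:target} or $\cB_l$. In the latter case $x\in(1-\delta/2)\cB_m$, and we use the inner approximation of $\cB_l$ as the target. In both cases, a segment to the target exists with all transitions in $(1-\delta/2)\cR_k$. Since $\zeta\le\delta/2$, its endpoint pair lies in $\widetilde\cR_{ml}$. One linear program therefore finds a suitable endpoint, and Step 1 expands it. Each transition is used by at most $h_0P_0$ segments. The total cost is $N$ times a small quantity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
For the first statement, which is the classical bound for a ball, take $x_{k+1}=x_k$ and constrain all states to the Euclidean unit ball. Every unit vector must have inner product at least $1-\eps$ with some vertex of $\cQ_k$. One vertex serves only a spherical cap of radius $O(\sqrt\eps)$, and the bound follows.

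For the second statement, put $v(t)=(\cos t,\sin t)$ and $e=v(1/2)$. Let $\cB$ be the convex hull of $-e$ and the arc $v([0,1])$. For $c\in[0,1]$, let $\cR(c)$ be the convex hull of the pairs
\[
(0,0),\quad(-e,0),\quad\big(v(t),v(\max\{t,c\})\big),\ \ t\in[0,1].
\]
Take $x_{k+1}=u_k$, $\cZ_k=\cR(c_k)$, and $\Xf=\cB$. The zero trajectory is feasible, and $\cB_k=\cB$ for all $k$. Checking the generators shows that
\[
v(\max\{s,c\})^\top y\ge v(s)^\top x
\]
for all $(x,y)\in\cR(c)$ and $s\in[0,1]$. For an $\eps$-tube, the functions $H_k(s)=\max_{x\in\cQ_k}v(s)^\top x$ therefore satisfy
\begin{equation}\label{eq:support}
1-\eps\le H_k(s)\le H_{k+1}(\max\{s,c_k\})\le1.
\end{equation}

Let $I=\lceil\eps^{-2}\rceil$ and $t_j=j/I$. Let $\omega_0$ be the empty word. Let $\omega_j$ consist of $I+1$ letters $t_j$, with a copy of $\omega_{j-1}$ between each consecutive pair. Take $(c_k)=\omega_I$.

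Consider an occurrence of $\omega_j$. All its letters are at most $t_j$. By \eqref{eq:support}, both $H_k(t_j)$ and $M_k:=\max_{s\le t_j}H_k(s)$ are nondecreasing in $k$ during this occurrence. Let $k_0<\dots<k_I$ be the stages immediately after its letters $t_j$. Then $H_{k_i}(t_j)\ge M_{k_i-1}$. For some $i\ge1$, we have $H_{k_i}(t_j)-H_{k_{i-1}}(t_j)\le\eps/I$. Hence
\[
M_k\le H_k(t_j)+\eps/I,\qquad k_{i-1}\le k\le k_i-1.
\]
These are the stages spanned by one copy of $\omega_{j-1}$. Descend into that copy, successively for $j=I,\dots,1$. We reach a single stage $k$ at which the inequality holds for every $j$. The function $H=H_k$ is $1$-Lipschitz, so
\begin{equation}\label{eq:monotone}
H(s)\le H(t)+2\eps^2,\qquad0\le s\le t\le1.
\end{equation}

Suppose that $\cQ_k$ has $P$ vertices. Then $[0,1]$ splits into at most $P$ intervals on which $H''=-H\le-1/2$. On such an interval $[s,t]$,
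\[
H\Big(\frac{s+t}2\Big)\ge\frac{H(s)+H(t)}2+\frac{(t-s)^2}{16}.
\]
Together with \eqref{eq:monotone}, this gives $H(t)-H(s)\ge(t-s)^2/8-4\eps^2$. Summing and applying the Cauchy--Schwarz inequality yields
\[
\eps\ge H(1)-H(0)\ge\frac1{8P}-4P\eps^2.
\]
If $P\le1/(16\eps)$, the right side is at least $7\eps/4$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
Add a scalar state $t_k$ and a scalar control $g_k$, with $t_{k+1}=t_k-g_k$ and
\begin{gather*}
L_k(x_k,u_k)\le g_k\le3w_k,\qquad0\le t_k\le3\Omega_k,\\
\Phi(x_N)\le t_N\le3w_N.
\end{gather*}
The augmented sets are compact and convex. Extend the center by $g_k=2w_k$ and $t_k=2\Omega_k$. Reflect about this center and contract by the factor $1/\max\{\kappa,2\}$. This maps $g_k$ into $[\frac32w_k,3w_k]$ and $t_k$ into $[\frac32\Omega_k,3\Omega_k]$. These values satisfy the new constraints at every point of $\cZ_k$ or $\Xf$. The augmented system therefore satisfies Assumption \ref{as:center} with $\max\{\kappa,2\}$.

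Let $(\widehat\cQ_k)$ be its $\eps$-tube from Theorem \ref{thm:main}. Let $\cQ_k$ be the projection of $\widehat\cQ_k$ onto $x$, and put $U_k(x)=\min\{t:(x,t)\in\widehat\cQ_k\}$. The point $(x,U_k(x))$ has a successor in $\widehat\cQ_{k+1}$. Thus some feasible control $u$ leads to a state $y\in\cQ_{k+1}$ with
\[
L_k(x,u)+U_{k+1}(y)\le U_k(x).
\]
Since $U_N\ge\Phi$, summation along the policy proves the second statement.

For $x\in\cB_k$, an optimal continuation with $g_j=L_j$ shows that $(x,V_k^\star(x))$ lies in the augmented reachable set. Shrinking toward the center gives $(1-\eps)x\in\cQ_k$ and
\[
U_k((1-\eps)x)\le(1-\eps)V_k^\star(x)+2\eps\Omega_k.
\]
This proves the first error bound. For $x\in\cB_k/2$, apply the inequality at
\[
\frac{x}{1-\eps}=\frac{1-2\eps}{1-\eps}\,x+\frac{\eps}{1-\eps}\,(2x).
\]
Convexity of $V_k^\star$ and $0\le V_k^\star\le\Omega_k$ give the second bound.
\end{proof}

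\begin{proof}[Proof of Lemma \ref{lem:opp}]
Put $c=\bar z/2$. It satisfies the dynamics and all homogeneous equalities. For a point $z$ of a convexified stage or terminal set, put $z'=c-(z-c)/\kappa$. This point also satisfies \eqref{eq:rowE}.

For \eqref{eq:rowB}, we have $Gc+g=\frac12(G\bar z+g)+\frac12g$, so $\|Gc+g\|\le1-\beta/2$. Also $\|G(z-c)\|\le2$. Hence
\[
\|Gz'+g\|\le1-\beta/2+2\beta/5<1.
\]

For \eqref{eq:convexified}, rescale $\xi$ and $G$ so that $\xi(\bar z)=1$. The constraint becomes $\xi(z)\ge0$ and $\|Gz\|\le(3-\xi(z))/2$, with $\|G\bar z\|\le1$. It holds strictly at $c$. It also implies $\xi(z)\le3$ and $\|Gz\|\le3/2$. Since $\kappa\ge5$,
\[
\xi(z')=\frac12+\frac1{2\kappa}-\frac{\xi(z)}\kappa\in\Big[0,\frac35\Big].
\]
Consequently,
\[
\|Gz'\|\le\frac35+\frac3{10}<\frac65\le\frac{3-\xi(z')}2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opp}]
Apply Theorem \ref{thm:main} with $d=2$ and the center from Lemma \ref{lem:opp}. Taking the stagewise convex hull with the states of $\bar z$ preserves the tube property and adds at most one vertex. This proves the first statement.

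For $z\in\cF(\bar z)$, the trajectory $(1-\eps)z+\eps\bar z/2$ belongs to $\cF(\bar z)$ and stays in the tube. Convexity gives \eqref{eq:loss}. Each of its values $\xi$ is at least $(1-\eps)\xi(z)$, which gives the bound for the traversal time.

In the third statement, a next iterate exists because the tube contains the current one and $J$ is bounded below on the compact sublevel set. All iterates are feasible and remain in that set. Let $z^{(i_j)}\to z^\star$. Then $z^\star$ is feasible and moving. A finite convex function on an open convex set is continuous, so $J(z^{(i)})$ decreases to $J(z^\star)$.

Take a moving $z\in\cF(z^\star)$ and $t\in(0,1)$. By Lemma \ref{lem:opp}, the trajectory $z^t=(1-t)z+tz^\star/2$ strictly satisfies all inequalities of $\cF(z^\star)$. These depend continuously on the reference, so $z^t\in\cF(z^{(i_j)})$ for large $j$. By \eqref{eq:loss},
\begin{align*}
J(z^\star)&\le J(z^{(i_j+1)})\\
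&\le(1-\eps_{i_j})J(z^t)+\eps_{i_j}J(z^{(i_j)}/2)+\eps_{i_j}.
\end{align*}
Let $j\to\infty$, noting that $J(z^{(i_j)}/2)\to J(z^\star/2)<\infty$, and then let $t\to0$. This gives $J(z^\star)\le J(z)$. Hence $z^\star$ minimizes $J$ over $\cF(z^\star)$.

The point $z^\star/2$ is a Slater point of this convex problem, so KKT multipliers exist at $z^\star$. Write each jerk constraint as $\|Gz\|-\xi(z)^{-1/2}\le0$. Convexification replaces only its second term by the tangent at $z^\star$, which has the same value and gradient there. The multipliers therefore satisfy the KKT conditions of the original problem.
\end{proof}

\end{document}
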